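# Universal Adversarial Perturbations with Dimension-free Transferability Governed by Channel Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal adversarial perturbation (UAP) is fitted to $n$ images and is then expected to fool unseen ones. In this paper, we ask how large $n$ has to be. We regard the data distribution as the noise of a channel that sends a perturbation $r$ to the perturbed image $x+r$, and we let $\kappa$ be an exponential-moment version of its capacity. For every data distribution, every $L$-Lipschitz loss and every algorithm with output in a convex set of Euclidean radius $\rho$, we prove that the transferability gap is $O(L\rho\sqrt{\kappa\log n/n})$. The bound involves neither the dimension nor the size of the network, and it needs no stability of the algorithm. It implies a high-probability margin bound on the fooling rate of an arbitrary measurable classifier. Finally, we prove a lower bound for all algorithms that matches it up to logarithmic factors. Over distributions of capacity $\kappa$, the sample complexity of finding an $\alpha$-optimal UAP is therefore $\widetilde\Theta(\kappa L^2\rho^2/\alpha^2)$.

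## Introduction

A single small vector can make a neural network misclassify most of its inputs (Moosavi-Dezfooli et al. 2017; Shafahi et al. 2020). Such a Universal Adversarial Perturbation (UAP) has one free parameter per pixel, yet it can be computed from very little data. In the original experiments, 500 images gave a perturbation that fooled over 30% of the ImageNet validation set, in a dimension $d$ of about 150,000.

Jin et al. (2026) formalized this phenomenon through the *transferability gap*, the difference between the loss of a UAP on its generation set and on unseen samples. They bounded the gap by algorithm stability and analyzed a noisy projected algorithm, SUAP. For long runs, their bound is at least of order $L\varepsilon\sqrt d$, where $\varepsilon$ is the $\ell_\infty$ budget. This is the order of the largest change in loss that any feasible perturbation can cause. A covering argument does give a bound that vanishes with $n$ for every algorithm, but it needs $n\gtrsim d$. For general Lipschitz objectives, that requirement is unavoidable (Shalev-Shwartz et al. 2009; Feldman 2016). **Further related work and the origins of our tools are discussed in Appendix B.**

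In this paper, we use a feature that separates UAPs from other learned parameters: the network sees $r$ only through $x+r$. To reward a perturbation for memorizing the generation set, the network has to read a message written in $r$, and the image $x$ obscures that message. We show that the capacity of this channel can replace the dimension.

The difficulty is that $r$ depends on the generation set, so the generation images are not independent noise. We handle this by revealing $r$ in stages and following the law of the perturbed image through them. Adding up the errors of the stages would leave a factor depending on $d$. We remove it by realizing the stages as one random path whose distant increments are almost orthogonal.

Our contributions are the following:

- We bound the transferability gap of all UAP algorithms, on all data distributions, by $22L\rho\sqrt{\kappa\lceil\log_2n\rceil/n}$ (Main result 1, Theorem 1).
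- We prove a high-probability bound on the fooling rate that assumes nothing about the classifier beyond measurability (Main result 2, Corollary 1).
- We extend the bound to a jammed capacity, which is finite even for discrete images, at a logarithmic cost in $d$ (Main result 3, Theorem 2).
- We prove that any message that can be sent robustly through the images forces a proportional sample size. We also prove that the product $\kappa L^2\rho^2$ is optimal up to logarithms (Main result 4, Theorem 3).

## Transferability Gap and Capacity of the Data

### Notation and terminology

A sample $z=(x,y)$ has law $P$ on $\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is countable. The generation set $Z=(z_1,\dots,z_n)$ consists of $n\ge2$ independent samples. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{KL}$ for relative entropy and $I$ for mutual information, both in nats.

**Assumption 1.** Perturbations lie in a compact convex set $\mathcal K\subset\{r:\|r\|\le\rho\}$. The loss $\ell:\mathbb R^d\times\mathcal Y\to\mathbb R$ is fixed, $P$-integrable and $L$-Lipschitz in its first argument.

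The adversary wants to maximize $R(r)=\mathbb E\,\ell(x+r,y)$ and has access to $R_Z(r)=\frac1n\sum_i\ell(x_i+r,y_i)$.

**Definition 1.** The uniform transferability gap is
$$\Gamma_n=\mathbb E\sup_{r\in\mathcal K}\,[R_Z(r)-R(r)].$$

**Remark 1.** This setting includes per-sample clipping. Let $x\in[0,1]^d$ and $\|r\|_\infty\le\varepsilon$. The clipped input $x+\Pi_zr$ of Jin et al. (2026) equals $\mathrm{clip}(x+r)$, where $\mathrm{clip}$ is the projection onto $[0,1]^d$. This projection is 1-Lipschitz, so it can be absorbed into $\ell$. Our upper bounds apply to both $\ell$ and $-\ell$. They therefore bound the white-box gap $\tau_W$ of every algorithm, including SUAP at every stopping step, when the target model is independent of $Z$.

### Capacity of the perturbation channel

Let $P_r$ be the law of $(x+r,y)$. The Shannon capacity of the channel $r\mapsto P_r$ is $\inf_Q\sup_{r\in\mathcal K}\mathbb E_{P_r}\log(dP_r/dQ)$. We replace the mean of the log-likelihood ratio by an exponential moment.

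**Definition 2.** The capacity $\kappa$ is the infimum of the numbers $k\ge1$ for which some probability measure $Q$ satisfies
$$P_r\ll Q\quad\text{and}\quad\mathbb E_{P_r}\Big[\Big(\frac{dP_r}{dQ}\Big)^{1/k}\Big]\le e\qquad\text{for all }r\in\mathcal K.\tag{1}$$
The jammed capacity $\kappa_\eta$ is defined in the same way, except that $P_r$ may be replaced by the law of $(x+r+\zeta,y)$. Here $\zeta$ is any random vector with $\|\zeta\|\le\eta$, whose law may depend on $(r,z)$.

Both quantities depend only on the data distribution and on $\mathcal K$.

**Proposition 1** (Proved in Appendix A.1)**.**

*(a) Suppose that each class has a positive density $p(\cdot\mid y)$ such that $\log p(x\mid y)+\frac12x^\top Mx$ is convex. Then $\kappa\le\max\{1,\sup_{r\in\mathcal K}r^\top Mr\}$.*

*(b) Suppose that, given $y$ and an arbitrary latent variable, the pixels are independent, and each has a density $q$ with $\int q(a-t)^2/q(a)\,da\le e^{t^2/\sigma^2}$ for all $t$. Then $\kappa\le\max\{1,\rho^2/\sigma^2\}$.*

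*(c) Let $d\ge2$ and $\mathcal K\subset[-1,1]^d$. Suppose that $x$ is an arbitrary clean image plus i.i.d. pixel noise, independent of the clean image and the label. Suppose that the noise density $q$ is supported in $[-1,1]$, and that $\sqrt q$ is absolutely continuous on $\mathbb R$ with $4\int((\sqrt q)')^2=\sigma^{-2}$. Then $\kappa\le(6\rho^2/\sigma^2+44)\log(2d/\sigma)$.*

*(d) For every distribution and every $\eta>0$, $\kappa_\eta\le\max\{1,d\log(1+2\rho/\eta)\}$.*

**Remark 2.** Part (a) covers every density with a Lipschitz score, and every distribution convolved with $N(0,M^{-1})$. Part (b) allows nonsmooth noise, such as Laplace noise, whose level varies with the clean image. Part (c) allows distributions supported in $[0,1]^d$.

## Bound the Transferability Gap via Channel Capacity

**Theorem 1** (Main result 1, proved in Appendix A.6)**.** *Under Assumption 1, for every distribution $P$ and every dimension $d$,*
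$$\Gamma_n\le22\,L\rho\sqrt{\frac{\kappa\lceil\log_2n\rceil}{n}}.\tag{2}$$

**Remark 3.** A feasible perturbation changes the loss by at most $L\rho$. Theorem 1 says that $\widetilde O(\kappa/\alpha^2)$ samples reduce overfitting to a fraction $\alpha$ of this amount. For an $\ell_\infty$ budget, $\rho=\varepsilon\sqrt d$. The usual covering bound has the same form with $d$ in place of $\kappa\log n$. We make no claim about the numerical value of $\kappa$ on a particular image dataset.

The proof has three steps: **1)** decompose the UAP into martingale increments of decreasing sub-Gaussian scale; **2)** control the first $\log_2n$ increments by a change of measure; **3)** control all remaining increments together by transport.

Since $R_Z-R$ is $2L$-Lipschitz, we may restrict the supremum in Definition 1 to an arbitrarily fine finite net. It thus suffices to bound $\mathbb E[R_Z(r)-R(r)]$ for a UAP $r=r(Z)\in\mathcal K$ with finitely many values.

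For the proof, let $z=(x,y)$ be a uniformly chosen member of $Z$, and let $z'=(x',y')$ be a fresh sample. For a random perturbation $a$, put
$$G(a)=\mathbb E\,\ell(x+a,y)-\mathbb E\,\ell(x'+a,y').$$
Our goal is to bound $G(r)$.

### Decompose the UAP into sub-Gaussian increments

Write $\bar\nu$ for the mean of a law $\nu$. We call $\nu$ *$s$-sub-Gaussian* if $\int e^{\langle\theta,a-\bar\nu\rangle}d\nu(a)\le e^{s\|\theta\|^2/2}$ for all $\theta$. By the Gibbs variational principle, this is equivalent to
$$\|\bar\mu-\bar\nu\|^2\le2s\,\mathrm{KL}(\mu\|\nu)\qquad\text{for all }\mu.\tag{3}$$

**Lemma 1** (Proved in Appendix A.2)**.** *Let $r$ take finitely many values and let $s>0$. There is a finite-valued $U$, jointly distributed with $r$, such that every conditional law of $r$ given $U$ is $s$-sub-Gaussian and*
$$2s\,I(U;r)\le\mathbb E\|\mathbb E[r\mid U]-\mathbb Er\|^2.$$

Set $s_j=2^{-j}\rho^2$ and let $U_0$ be constant. By Hoeffding's lemma, $r$ is $s_0$-sub-Gaussian. Given $U_{j-1}$, apply Lemma 1 with $s=s_j$ to the conditional law of $r$. Let $U_j$ consist of $U_{j-1}$ and the new variable. All the $U_j$ are generated from $r$ using independent randomness. Define
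$$r_j=\mathbb E[r\mid U_j],\qquad\Delta_j=r_j-r_{j-1},\qquad\rho_j^2=\mathbb E\|\Delta_j\|^2.$$
For $t\in[j-1,j]$, let $r_t=r_{j-1}+(t-j+1)\Delta_j$. This is a function of $U_j$, and it lies in $\mathcal K$ by convexity.

By Jensen's inequality, $\Delta_j$ is centered and $s_{j-1}$-sub-Gaussian given $U_{j-1}$. Martingale orthogonality and sub-Gaussianity give
$$\sum_{j\ge1}\rho_j^2\le\rho^2,\qquad\mathbb E\|r-r_j\|^2\le d\,s_j.\tag{4}$$

**Lemma 2** (Proved in Appendix A.3)**.** *Let $D_j=I(U_j;z)$ and $w_t=(x+r_t,y)$. Then*
$$\sum_{j\ge1}s_{j-1}D_j\le\frac{2\rho^2}{n},\qquad I(U_j;w_t\mid U_{j-1})\le\kappa(1+2D_j)\quad\text{for }t\in[j-1,j].$$

### Bound the coarse increments via change of measure

**Proposition 2** (Proved in Appendix A.4)**.** *If $\ell(\cdot,y)$ is continuously differentiable, then for every $J\ge1$,*
$$|G(r_J)|\le8L\rho\sqrt{\kappa J/n}.$$
*If its gradient is $H$-Lipschitz, then also*
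$$|G(r_J)|\le8L\rho\sqrt{\kappa_\eta J/n}+2H\eta\rho\sqrt J.$$

By (4), taking $J\approx\log_2(nd)$ already bounds $G(r)$, with a factor $\sqrt{\log(nd)}$. The next step lets us stop at $J\approx\log_2n$.

### Bound the fine increments via almost orthogonal transport

The vector $r-r_J$ may still have norm comparable to $\rho$. Nevertheless, adding it hardly moves the law of the perturbed image.

**Proposition 3** (Proved in Appendix A.5)**.** *Let $J=\lceil\log_2n\rceil$ and $N>J$. There are random variables $(\xi_N,\xi_J,y^*)$ such that $(\xi_N,y^*)$ has the law of $(x+r_N,y)$, $(\xi_J,y^*)$ has the law of $(x+r_J,y)$, and*
$$\mathbb E\|\xi_N-\xi_J\|^2\le48\,\kappa J\rho^2/n.$$
*The same holds with $z'$ in place of $z$.*

**Remark 4.** During stage $j$, the law of the image moves with velocity $\mathbb E[\Delta_j\mid w_t,U_{j-1}]$. This velocity is small because the image reveals little about $U_j$. Moreover, an early velocity has an unbiased estimate that carries little information. Such an estimate cannot correlate with the much more concentrated increment of a late stage. This is why the bound does not depend on $N$.

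## UAPs against Arbitrary Classifiers with High-probability Bounds

### Fooling rate with a margin

Let $A_y\subset\mathbb R^d$ be the Borel set on which the attack succeeds for label $y$. For a nontargeted attack on a classifier $h$, this is $\{u:h(\mathrm{clip}(u))\ne y\}$, and targeted attacks are treated in the same way. The fooling rate and its empirical version with margin $\gamma>0$ are
$$F(r)=\mathbb P(x+r\in A_y),\qquad F_{Z,\gamma}(r)=\frac1n\#\{i:\operatorname{dist}(x_i+r,A_{y_i}^c)\ge\gamma\}.$$

**Corollary 1** (Main result 2, proved in Appendix A.6)**.** *For every measurable classifier and every $P$, with probability at least $1-\delta$, all $r\in\mathcal K$ satisfy*
$$F(r)\ge F_{Z,\gamma}(r)-\frac{22\rho}{\gamma}\sqrt{\frac{\kappa\lceil\log_2n\rceil}{n}}-\sqrt{\frac{\log(1/\delta)}{2n}}.$$

**Remark 5.** Apart from the factor $\sqrt{\kappa\log n}$, this has the form of the margin bound for linear predictors, although the decision boundary is arbitrary. It also applies to a UAP computed on a substitute model, provided that $F_{Z,\gamma}$ is evaluated on the target model.

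### Discrete and singular data

For quantized images, $\kappa$ is typically infinite, because the low-order digits of $x+r$ reveal those of $r$. A small amount of jamming erases these digits.

**Theorem 2** (Main result 3, proved in Appendix A.6)**.** *Under Assumption 1, let $\eta>0$ and $J=\lceil\log_2(nd)\rceil$. Then*
$$\Gamma_n\le10L\rho\sqrt{\kappa_\eta J/n}+4L\sqrt{\eta\rho}\,J^{1/4}.$$

## Lower Bounds for All UAP Algorithms

The *excess* of an algorithm with output $r\in\mathcal K$ is $\max_{\mathcal K}R-\mathbb ER(r)$. An empirical maximizer has excess at most $\Gamma_n$, since $\mathbb E\max R_Z\ge\max R$. A lower bound on the excess of all algorithms is therefore also a lower bound on the worst-case gap.

**Definition 3.** An image law $\nu$ *carries $k$ bits at resolution $1/L$* if there are $c_\omega\in\mathcal K$ and Borel sets $E_\omega$, indexed by $\omega\in\{\pm1\}^k$, with two properties. The sets are pairwise at distance at least $2/L$, and $\mathbb P_{x\sim\nu}(x+c_\omega\in E_\omega)\ge3/4$ for every $\omega$.

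**Theorem 3** (Main result 4, proved in Appendix A.7)**.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) Let $\nu$ carry $k$ bits at resolution $1/L$. There are an $L$-Lipschitz loss with values in $[0,1]$ and a family of distributions, each with image law $\nu$ and labels independent of images, such that every algorithm has excess at least $c\min\{1,\sqrt{k/n}\}$ on some member.*

*(b) Let $L\rho\ge6$ and $\kappa_0\ge9\log(1+L\rho)$. There are a cube $\mathcal K=[-\varepsilon,\varepsilon]^d$ with $\varepsilon\sqrt d\le\rho$, an $L$-Lipschitz loss with values in $[0,1]$, and a family of distributions with $\kappa\le\kappa_0$, such that every algorithm has excess at least*
$$c\min\Big\{1,\;L\rho\sqrt{\frac{\kappa_0}{n\log(1+L\rho)}}\Big\}$$
*on some member.*

In this range, Theorems 1 and 3 determine the minimax rate for losses in $[0,1]$ up to logarithmic factors, and empirical maximization attains it. Injected noise and early stopping cannot improve that rate by more than logarithms.

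Finally, the exponential moment in Definition 2 cannot be replaced by a mean.

**Proposition 4** (Proved in Appendix A.8)**.** *For every $n\ge2$, there is a problem with $L=1$, $\rho=2$ and Shannon capacity $O(\log n/n)$ for which $\Gamma_n\ge0.4$.*

## Conclusions

We have shown that the number of images needed for a UAP to transfer is controlled by how much information a perturbation can send through the data distribution. The bound holds for every algorithm and has no further dependence on the dimension. It extends to arbitrary classifiers through a margin, and it is minimax optimal up to logarithms.

Several questions remain. Our lower bound is matched in the worst case over distributions of a given capacity, and we do not determine the gap of each individual distribution. We also do not know whether the factor $\log n$ in Theorem 1, or $\log d$ in Theorem 2, is necessary. The mismatch between a substitute model and a target model is a separate source of error that we have not bounded.

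## Appendix A. Proofs

In A.3–A.6, $\kappa$ and $\kappa_\eta$ stand for any value $k$ admissible in Definition 2, and $Q$ is a corresponding measure. Taking the infimum over $k$ gives the stated bounds.

### A.1 Proof of Proposition 1

We use two facts. First, suppose that $\mathbb E_{P_r}(dP_r/dQ)^\lambda\le e^a$ for all $r$, with $0<\lambda\le1\le a$. Then Jensen's inequality gives $\kappa\le a/\lambda$. Second, by data processing, it is enough to bound this moment conditionally on a latent variable that has the same law under both measures.

**(a)** Midpoint convexity between $x$ and $x-2r$ gives
$$p(x-r\mid y)^2\le e^{r^\top Mr}\,p(x\mid y)\,p(x-2r\mid y).$$
Divide by $p(x\mid y)$ and integrate, with $Q=P$ and $\lambda=1$.

**(b)** Take $Q=P$ and $\lambda=1$. Condition on $y$ and the latent variable, and multiply the one-dimensional integrals. For Laplace noise of scale $a$, the integral equals $\frac23e^{|t|/a}+\frac13e^{-2|t|/a}$, which is at most $e^{9t^2/(8a^2)}$ by Hoeffding's lemma.

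**(c)** We have $\frac12\le\sup q\le\frac12\int|q'|\le\frac1{2\sigma}$. Define $Q$ by replacing the noise density with
$$\tilde q=(1-1/d)\,q+(1/d)\,\mathrm{Unif}[-2,2].$$
For $|t|\le1$, the ratio $\varphi=q(\cdot-t)/\tilde q$ is at most $T=2d/\sigma$, and $T\ge4$. Put $\lambda=1/\log T$. On $[0,T]$,
$$\varphi^{1+\lambda}-1-(1+\lambda)(\varphi-1)\le11(\sqrt\varphi-1)^2.$$
Indeed, the left side is at most $(\varphi-1)^2$ for $\varphi\le4$, and at most $e\varphi$ for $4\le\varphi\le T$. Also,
$$\int\big(\sqrt{q(\cdot-t)}-\sqrt{\tilde q}\big)^2\le2\cdot\frac{t^2}{4\sigma^2}+2\|q-\tilde q\|_1\le\frac{t^2}{2\sigma^2}+\frac4d.$$
Hence $\int\varphi^{1+\lambda}\tilde q\le\exp(6t^2/\sigma^2+44/d)$. Multiplying over the pixels proves the claim.

**(d)** The set $\mathcal K$ has an $\eta$-net of size at most $(1+2\rho/\eta)^d$. Jam $r$ to a nearest net point, and let $Q$ be the uniform mixture of the corresponding output laws. Every likelihood ratio is at most the size of the net. ∎

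### A.2 Proof of Lemma 1

Let $\nu$ be the law of $r$. The function $g(\mu)=\|\bar\mu\|^2-2s\,\mathrm{KL}(\mu\|\nu)$ is continuous on the simplex of laws supported on $\operatorname{supp}\nu$. The convex hull of its graph is compact. Hence some finite decomposition $\nu=\sum_u\pi_u\nu_u$, with positive weights, maximizes $\sum_u\pi_ug(\nu_u)$.

Let $U$ have law $\pi$, and let $r$ have law $\nu_u$ given $U=u$. Comparison with the trivial decomposition gives the bound on $I(U;r)$.

Fix $u$ and $\mu\ll\nu_u$. For small $\epsilon>0$, we can split $\nu_u=\epsilon\mu+(1-\epsilon)\mu_\epsilon$, where $\mu_\epsilon$ is a probability measure and $d\mu_\epsilon/d\nu_u=1+O(\epsilon)$. The split changes the objective by $\pi_u$ times
$$\epsilon\big[\|\bar\mu-\bar\nu_u\|^2-2s\,\mathrm{KL}(\mu\|\nu_u)\big]+(1-\epsilon)\big[\|\bar\mu_\epsilon-\bar\nu_u\|^2-2s\,\mathrm{KL}(\mu_\epsilon\|\nu_u)\big].$$
This change is nonpositive, and the second bracket is $O(\epsilon^2)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives (3) for $\nu_u$. ∎

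### A.3 Proof of Lemma 2

The samples are independent, and $U_j$ depends on $Z$ only through $r$. Together with the chain rule and Lemma 1, this gives
$$D_j\le\frac1n\sum_iI(U_j;z_i)\le\frac{I(U_j;Z)}n\le\frac{I(U_j;r)}n\le\frac1n\sum_{l=1}^j\frac{\rho_l^2}{2s_l}.$$
Since $\sum_{j\ge l}s_{j-1}=4s_l$, the first claim follows from (4).

Let $\mu_u$ be the law of $w_t$ given $U_j=u$, and write $a=r_t(u)$. The Gibbs variational principle and (1) give
$$\mathrm{KL}(\mu_u\|Q)=\mathrm{KL}(\mu_u\|P_a)+\mathbb E_{\mu_u}\log\frac{dP_a}{dQ}\le(1+\kappa)\,\mathrm{KL}(\mu_u\|P_a)+\kappa.$$
By data processing, the average of $\mathrm{KL}(\mu_u\|P_a)$ over $u$ is at most $D_j$. Since $U_{j-1}$ is a function of $U_j$ and $\kappa\ge1$,
$$I(U_j;w_t\mid U_{j-1})\le I(U_j;w_t)\le\mathbb E\,\mathrm{KL}(\mu_{U_j}\|Q)\le\kappa(1+2D_j).\qquad∎$$

### A.4 Proof of Proposition 2

We use the weighted Pinsker inequality of Bolley and Villani (2005):
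$$\int|f|\,d|\mu-\nu|\le\Big[2\Big(1+\log\int e^{f^2}d\nu\Big)\mathrm{KL}(\mu\|\nu)\Big]^{1/2}.\tag{5}$$

Fix $t\in(j-1,j)$. Let $\pi$ be the law of $U_j$. Let $\mu$ and $\nu$ be the laws of $(U_j,(x+r_t,y))$ and $(U_j,(x'+r_t,y'))$, so that $\mathrm{KL}(\mu\|\nu)\le D_j$. Put $X(u,w)=\langle\nabla\ell(w),\Delta_j(u)\rangle$. Then
$$\frac d{dt}G(r_t)=\mathbb E_\mu X-\mathbb E_\nu X.$$

Under the product measure $\pi\otimes Q$, the variable $X$ is centered and $L^2s_{j-1}$-sub-Gaussian. Hence
$$\mathbb E_{\pi\otimes Q}\exp\frac{X^2}{4L^2s_{j-1}}\le\sqrt2.$$
Because $z'$ is independent of $U_j$, the law $\nu$ has density $\varphi(u,w)=(dP_{r_t(u)}/dQ)(w)$ with respect to $\pi\otimes Q$. By (1), $\mathbb E_{\pi\otimes Q}\,\varphi^{1+1/\kappa}\le e$. With $A^2=4(\kappa+1)L^2s_{j-1}$, Hölder's inequality gives
$$\mathbb E_\nu e^{X^2/A^2}\le e^{\kappa/(\kappa+1)}(\sqrt2)^{1/(\kappa+1)}\le e.$$
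Applying (5) to $X/A$, we obtain
$$\Big|\frac d{dt}G(r_t)\Big|\le2A\sqrt{D_j}\le L\sqrt{32\kappa s_{j-1}D_j}.$$
We have $G(r_0)=0$, since $r_0$ is constant. Integrating over $[0,J]$ and using Cauchy–Schwarz and Lemma 2 proves the first claim.

For the second claim, fix $t$ and evaluate both gradients at the jammed inputs. This changes $\mathbb E_\mu X-\mathbb E_\nu X$ by at most $2H\eta\,\mathbb E\|\Delta_j\|\le2H\eta\rho_j$. The same jamming kernel is applied to $(U_j,z)$ and $(U_j,z')$, so the relative entropy is still at most $D_j$. The argument above then applies with $\kappa_\eta$. Finally, $\sum_{j\le J}\rho_j\le\rho\sqrt J$. ∎

### A.5 Proof of Proposition 3

We treat $z$. The proof for $z'$ is identical, with $D_j=0$. Put
$$q_j=\kappa(1+2D_j),\qquad\delta_j^2=2s_{j-1}q_j.$$
Since $s_J\le\rho^2/n$, Lemma 2 gives
$$\sum_{j>J}\delta_j^2\le2\kappa\Big(2s_J+\frac{4\rho^2}n\Big)\le\frac{12\kappa\rho^2}n.\tag{6}$$

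We will use the following consequence of (3) twice. Suppose that $(V,V^-)$ has the law of $(U_j,U_{j-1})$, and let $W$ be any random variable on the same space. Given $V^-$, the vector $\Delta_j(V)$ is centered and $s_{j-1}$-sub-Gaussian. Applying (3) conditionally and averaging gives
$$\mathbb E\big\|\mathbb E[\Delta_j(V)\mid W,V^-]\big\|^2\le2s_{j-1}\,I(V;W\mid V^-).\tag{7}$$

**Step 1: construct the path.** For $t\in(j-1,j)$, define
$$v_t(w,u)=\mathbb E[\Delta_j\mid w_t=w,\,U_{j-1}=u].$$
Treating $t$ as an independent uniform variable gives a bounded, jointly Borel version, valid for almost every $t$.

Fix a value of $(y,U_{j-1})$, and let $\mu_t$ be the conditional law of $x+r_t$. For every smooth compactly supported $f$,
$$\frac d{dt}\int f\,d\mu_t=\mathbb E[\langle\nabla f(x+r_t),\Delta_j\rangle\mid y,U_{j-1}]=\int\langle\nabla f,v_t\rangle\,d\mu_t.$$
Thus $\mu_t$ is a weakly continuous solution of the continuity equation with a bounded velocity field. The superposition principle (Ambrosio, Gigli, and Savaré 2008, Theorem 8.2.1) states that such a solution is the family of time marginals of a random absolutely continuous path satisfying $\dot\xi_t=v_t(\xi_t)$ for almost every $t$.

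We join these paths backwards in time. Start with $(\xi_N,y^*,U^*_{N-1})$ distributed as $(x+r_N,y,U_{N-1})$. This also determines $U_j^*$ for all $j<N$.

Suppose that $(\xi_j,y^*,U^*_{j-1})$ has the law of $(x+r_j,y,U_{j-1})$. Draw the path on $[j-1,j]$ from the path law associated with $(y^*,U^*_{j-1})$, conditioned on its endpoint $\xi_j$. Writing $w_t^*=(\xi_t,y^*)$, we obtain
$$(w_t^*,U^*_{j-1})\overset{d}{=}(w_t,U_{j-1}),\qquad\dot\xi_t=v_t(w_t^*,U^*_{j-1}).\tag{8}$$
The first relation holds for all $t\in[j-1,j]$ and the second for almost all. At $t=j-1$, the first relation gives the hypothesis of the next stage, since $U_{j-2}$ is a function of $U_{j-1}$. This constructs $\xi_t$ on $[J,N]$.

**Step 2: bound the speed.** By (7), (8) and Lemma 2, for almost every $t\in(j-1,j)$,
$$\mathbb E\|\dot\xi_t\|^2\le\delta_j^2.\tag{9}$$

**Step 3: bound the correlation between stages.** Fix $J<l<j\le N$, and times $t\in(l-1,l)$ and $t'\in(j-1,j)$ at which (8) holds. Given everything constructed so far, draw two variables independently:

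- $W$ from the conditional law of $U_l$ given $(w_t,U_{l-1})$, evaluated at $(w_t^*,U^*_{l-1})$;
- $V$ from the conditional law of $U_j$ given $(w_{t'},U_{j-1})$, evaluated at $(w_{t'}^*,U^*_{j-1})$.

The conditional means of $\Delta_l(W)$ and $\Delta_j(V)$ are $\dot\xi_t$ and $\dot\xi_{t'}$. Therefore
$$\mathbb E\langle\dot\xi_t,\dot\xi_{t'}\rangle=\mathbb E\langle\Delta_l(W),\Delta_j(V)\rangle=\mathbb E\big\langle\Delta_l(W),\,\mathbb E[\Delta_j(V)\mid W,U^*_{j-1}]\big\rangle.$$

By (8), the triple $(W,w_t^*,U^*_{l-1})$ has the law of $(U_l,w_t,U_{l-1})$, and $(V,U^*_{j-1})$ has the law of $(U_j,U_{j-1})$. In particular, $\mathbb E\|\Delta_l(W)\|^2=\rho_l^2$.

The variable $U^*_{l-1}$ is a function of $U^*_{j-1}$. Moreover, $W$ is independent of $(V,U^*_{j-1})$ given $(w_t^*,U^*_{l-1})$. The chain rule, data processing and Lemma 2 thus give
$$I(W;V\mid U^*_{j-1})\le I\big(W;(V,U^*_{j-1})\mid U^*_{l-1}\big)\le I(W;w_t^*\mid U^*_{l-1})\le q_l.$$
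By Cauchy–Schwarz and (7),
$$|\mathbb E\langle\dot\xi_t,\dot\xi_{t'}\rangle|\le\rho_l\sqrt{2s_{j-1}q_l}=2^{-(j-l)/2}\rho_l\delta_l.\tag{10}$$

**Step 4: sum over stages.** Expand
$$\mathbb E\|\xi_N-\xi_J\|^2=\int_J^N\!\!\int_J^N\mathbb E\langle\dot\xi_t,\dot\xi_{t'}\rangle\,dt\,dt'.$$
By (9) and (6), the pairs of stages with $|j-l|<J$ contribute at most
$$(2J-1)\sum_{j>J}\delta_j^2\le24J\kappa\rho^2/n.$$
By (10), (4) and (6), the remaining pairs contribute at most
$$2\sum_{h\ge J}2^{-h/2}\sum_{l>J}\rho_l\delta_l\le\frac{2\,n^{-1/2}}{1-2^{-1/2}}\cdot\rho\cdot\sqrt{\frac{12\kappa\rho^2}n}\le\frac{24\kappa\rho^2}n.$$
Since $J\ge1$, the total is at most $48J\kappa\rho^2/n$. ∎

### A.6 Proofs of Theorem 1, Corollary 1 and Theorem 2

**Theorem 1.** Mollification approximates $\ell$ uniformly and preserves its Lipschitz constant, so we may assume that $\ell$ is continuously differentiable. Let $J=\lceil\log_2n\rceil$. Apply Proposition 2, then Proposition 3 to both $z$ and $z'$, and then (4). For every $N>J$,
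$$|G(r)|\le(8+2\sqrt{48})\,L\rho\sqrt{\kappa J/n}+2L\sqrt{ds_N}.$$
Let $N\to\infty$ and note that $8+2\sqrt{48}<22$. ∎

**Corollary 1.** Take $\ell(u,y)=\min\{1,\operatorname{dist}(u,A_y^c)/\gamma\}$. This loss is $1/\gamma$-Lipschitz, and it satisfies $R\le F$ and $R_Z\ge F_{Z,\gamma}$. Replacing one sample changes $\sup_r[R_Z(r)-R(r)]$ by at most $1/n$. The claim follows from Theorem 1 and McDiarmid's inequality. ∎

**Theorem 2.** By truncation, we may assume that $\ell$ is bounded. For $H>0$, consider the regularization of Lasry and Lions (1986),
$$\ell_H(u,y)=\sup_a\inf_b\Big[\ell(b,y)+\frac H4\|a-b\|^2-\frac H2\|a-u\|^2\Big].$$
It is $L$-Lipschitz, has an $H$-Lipschitz gradient, and satisfies $|\ell_H-\ell|\le L^2/H$. For $J=\lceil\log_2(nd)\rceil$, (4) gives $\mathbb E\|r-r_J\|\le\rho/\sqrt n$. Applying Proposition 2 to $\ell_H$, we obtain
$$|G(r)|\le8L\rho\sqrt{\kappa_\eta J/n}+\frac{2L\rho}{\sqrt n}+2H\eta\rho\sqrt J+\frac{2L^2}H.$$
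Choose $H=L(\eta\rho\sqrt J)^{-1/2}$. ∎

### A.7 Proof of Theorem 3

Both parts use the same reduction. Suppose that we have image laws $\nu_1,\dots,\nu_m$ and $L$-Lipschitz functions $\psi_1,\dots,\psi_m$ with values in $[-1,1]$. Write $\Psi_i(r)=\mathbb E_{x\sim\nu_i}\psi_i(x+r)$, and suppose that
$$\text{for each }\omega\in\{\pm1\}^m,\text{ some }r\in\mathcal K\text{ has }\omega_i\Psi_i(r)\ge\tfrac12\text{ for all }i.\tag{11}$$

Let $\alpha=\min\{1/4,\sqrt{m/(128n)}\}$. Define $P^\omega$ as follows. Draw $i$ uniformly. Given $i$, independently draw $x\sim\nu_i$ and a sign $b$ that equals $\omega_i$ with probability $\frac12+\alpha$. The label is $y=(i,b)$, and the loss is $\ell(u,(i,b))=(1+b\psi_i(u))/2$. Then
$$R(r)=\frac12+\frac\alpha m\sum_i\omega_i\Psi_i(r),\qquad\max_{\mathcal K}R\ge\frac12+\frac\alpha2.$$

If $\omega$ and $\omega'$ differ in one coordinate, then
$$\mathrm{KL}(P^\omega\|P^{\omega'})=\frac{2\alpha}m\log\frac{1+2\alpha}{1-2\alpha}\le\frac{16\alpha^2}m.$$
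By Pinsker's inequality, the two laws of $Z$ are within total variation $\alpha\sqrt{8n/m}\le1/4$.

For uniformly random $\omega$ and any algorithm, it follows that $\mathbb E[\omega_i\Psi_i(r)]\le1/4$ for each $i$. The average excess is thus at least
$$\frac\alpha4\ge\frac1{46}\min\{1,\sqrt{m/n}\}.\tag{12}$$

**(a)** Take $m=k$, $\nu_i=\nu$ and
$$\psi_i(u)=\sum_\omega\omega_i\big(1-L\operatorname{dist}(u,E_\omega)\big)_+.\tag{13}$$
The summands are $L$-Lipschitz and are nonzero on disjoint sets, so $\psi_i$ is $L$-Lipschitz and bounded by 1. Also, $\omega_i\Psi_i(c_\omega)\ge\frac34-\frac14$. This is (11).

**(b)** Put
$$k=\Big\lfloor\frac{\kappa_0}{9\log(1+L\rho)}\Big\rfloor,\qquad B=\Big\lfloor\frac{L^2\rho^2}{32}\Big\rfloor,\qquad d=8kB,\qquad\varepsilon=\frac2{L\sqrt k}.$$
Then $k,B\ge1$ and $\varepsilon^2d\le\rho^2$. Split the coordinates into $B$ blocks of size $8k$.

By the Gilbert–Varshamov bound, $\{\pm\varepsilon\}^{8k}$ contains $2^k$ points $c_\omega$ at pairwise Hamming distance at least $k$. Their Euclidean distances are at least $4/L$. Let $E_\omega$ be the ball of radius $1/L$ around $c_\omega$, so that these balls are at distance at least $2/L$.

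We use $m=kB$ indices $(j,i)$, where $j$ is a block and $i\le k$. Let $\psi_{j,i}$ be the function (13) applied to block $j$. Under $\nu_{j,i}$, block $j$ of $x$ is uniform on the centered ball of radius $1/L$. The vector of remaining coordinates is independent of it and uniform on the centered ball of radius $d\rho$. Placing the appropriate codeword in each block gives (11).

To bound the capacity of $P^\omega$, let $Q$ have the same label law, and enlarge both radii by $\rho$. For $\|r\|\le\rho$,
$$\frac{dP_r}{dQ}\le(1+L\rho)^{8k}(1+1/d)^d.$$
Hence $\kappa\le1+8k\log(1+L\rho)\le\kappa_0$. Finally,
$$m\ge\frac{\kappa_0L^2\rho^2}{1152\log(1+L\rho)},$$
and (12) completes the proof. ∎

### A.8 Proof of Proposition 4

Let $p=n^{-2}$, $d=p^{-n}$ and $\mathcal K=\{r:\|r\|_1\le2\}$. The label $y\in\{0,1\}^d$ has independent Bernoulli($p$) entries. Given $y$, the pixels are independent. Pixel $j$ is uniform on $[-1,0]$ if $y_j=1$, and has law $N(0,n)$ otherwise.

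Define $Q$ by replacing the uniform law with
$$(1-1/d)\,\mathrm{Unif}[-1,0]+(1/d)\,\mathrm{Unif}[-3,2].$$
A pixel shifted by $t$ contributes at most $2/d+|t|\log(5d)$ to the relative entropy if $y_j=1$, and $t^2/(2n)$ otherwise. Therefore
$$\sup_{r\in\mathcal K}\mathrm{KL}(P_r\|Q)\le2p+2p\log(5d)+2/n=O(\log n/n).$$

Take $\ell(u,y)=\min\{1,\max_jy_j(u_j)_+\}$, which is 1-Lipschitz. With probability at least $1-1/e$, some coordinate $j$ has $y_j=1$ in all $n$ samples. Twice the $j$-th unit vector then gives $R_Z=1$ and $R=p$. Otherwise, $r=0$ gives gap zero. Hence $\Gamma_n\ge(1-1/e)(1-p)\ge0.4$. ∎

## Appendix B. Related Work

**Transferability of UAPs.** The closest work is Jin et al. (2026), from which we take the question and the clipped objective. Our proofs do not use their results. Choi and Farnia (2022) study transfer across models. Yin, Ramchandran, and Bartlett (2019) and Mustafa, Lei, and Kloft (2022) bound adversarial generalization when the classifier is learned and each sample receives its own perturbation.

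**Other routes to dimension-free bounds.** Vector contraction (Maurer 2016) applies when the network has a first layer of small Frobenius norm. Harel et al. (2025) bound the gap of continuous Langevin dynamics in terms of its temperature. These approaches restrict the network or the algorithm. One can also add Gaussian noise of scale $\sigma$ to the output and apply a mutual-information bound (Xu and Raginsky 2017). For a general Lipschitz loss, that noise can change the objective by order $L\sigma\sqrt d$ (Duchi, Bartlett, and Wainwright 2012).

**Origins of the tools.** Definition 2 is a normalization of Rényi capacity (Csiszár 1995). Viewing a host image and a jammer as a channel is standard in watermarking (Moulin and O'Sullivan 2003).

Lemma 1 is an optimality condition for quadratic rate-distortion, and is close in spirit to the measure decompositions of Austin (2018) and Eldan (2020). Chained, individual-sample and rate-distortion information bounds are due, respectively, to Asadi, Abbe, and Verdú (2018), Bu, Zou, and Veeravalli (2020), and Sefidgaran et al. (2022). Decoupling a gradient from the direction of an interpolation follows the Maurey–Pisier argument (Pisier 1986). The lower bounds combine packing constructions in the style of Feldman (2016) with Assouad's method (Tsybakov 2009).

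To our knowledge, the capacity bound for translates of a Lipschitz function and the almost orthogonal transport of Proposition 3 have not appeared in the literature.
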